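\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\Hs}{H_{\mathrm{sad}}}

\title[Lipschitz Exponent of Angular Generators]{The Exact Lipschitz Exponent of Angular Generators for Weibull-Type Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The SS-GEN sampler of Gupta and Deo combines an explicit radial law with a generative model for the direction of threshold exceedances. For Weibull-type data its uniform log-relative error vanishes, provided the angular law is supplied exactly. We determine how far this guarantee extends to generators with a limited Lipschitz constant. Let the data be supported on $\R^d$ or the positive orthant, with $d$ fixed, and let $p_t\to0$ be the exceedance probability. To reach error $\eps\in[0,1)$ with a mixture of a fixed number of generators, a Lipschitz constant $p_t^{-c+o(1)}$ is necessary and sufficient. The exponent $c$ is given by a variational formula in the barrier heights of the directional decay rate. Necessity holds for every $\kappa$-concave latent prior. Sufficiency holds for uniform-ball, Gaussian and Student priors of dimension at least $d-1$. For example, take centred Gaussian data with leading covariance eigenvalues $s_1>s_2$, a Euclidean threshold, and one generator with a Gaussian prior. Vanishing error then has exponent $s_1/s_2-1$, and the smallest error attainable with Lipschitz constant $p_t^{-o(1)}$ is $(s_1-s_2)/(s_1+s_2)$.
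\end{abstract}
\maketitle

\section{Introduction}

A Lipschitz image of a Gaussian vector cannot have heavy tails. This is one reason why generative models for extremes often use modified priors or architectures (see \citealp{huster}). \citet{gd1} propose a different route, called SS-GEN. Above a radial threshold $t$, the magnitude of an observation is drawn from an explicit law, and only its direction is left to a deep generative model. Directions form a compact set, so a standard generator with a standard prior appears to be enough.

Their guarantees concern an ideal sampler with access to the true angular density $f^{(t)}$ of the exceedances. For regularly varying data, $f^{(t)}$ converges as $t\to\infty$. For Weibull-type data it behaves like a Gibbs density at inverse temperature $\log(1/p_t)$, where $p_t$ is the exceedance probability. The domain stays compact, but the law on it can degenerate. This leads to our question: \emph{how steep must an angular generator be for SS-GEN to keep its accuracy?} We measure steepness by the Lipschitz constant, which is the quantity controlled by spectral normalization. Throughout, the dimension and the number of generators are fixed, and the support is $\R^d$ or the orthant. Our contributions are as follows.

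\noindent\textbf{i) A lower bound at every accuracy:} Consider mixtures of $K$ generators driven by a $\kappa$-concave prior. This class includes all log-concave priors and the Student priors. We show that uniform log-relative error $\eps<1$ requires Lipschitz constant at least $p_t^{-c(\kappa,K,\eps)+o(1)}$, with $c$ defined in \eqref{eq:c}. The bound for $\eps=0$ is already forced by log-accurate probabilities of sector events that are polynomially rare in $p_t$.

\noindent\textbf{ii) A matching construction:} The exponent is attained for uniform-ball, Gaussian and Student priors in every latent dimension $m\ge d-1$. No smaller dimension can produce an angular density. If $\log f^{(t)}$ has Lipschitz constant $p_t^{-o(1)}$, the exponent for $\eps=0$ is attained by generators whose law is exactly $f^{(t)}$.

\noindent\textbf{iii) When compactness is enough:} For vanishing error with the uniform-ball prior, the exponent is zero only if the decay rate is constant on the threshold surface. With one generator and a Gaussian prior, it is zero exactly when the sublevel sets of the decay rate on that surface are connected. For one generator and independent symmetric coordinates of shape $\gamma<1$, the exponent is positive for every thresholding norm and every $\kappa$.

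\smallskip
\noindent\textbf{Literature review and positioning:} Three lines of work are relevant. The first is SS-GEN itself. The sequel \citet{gd2} gives data-driven rates for heavy tails, assuming a rate for the angular learner. Our results address the Weibull-type case. They do not contradict Theorem 4.1 of \citet{gd1}, but quantify the price of its exact angular law.

The second line derives lower bounds for generators from isoperimetry. The closest work is \citet{salmona}, who treat Gaussian priors and identify the best Lipschitz constant for targets on the real line. \citet{issenhuth} study disconnected targets, \citet{tam} obtain lower bounds on averaged Jacobians, and \citet{khayat} propose several generators as a remedy. Our lower bound applies the idea of \citet{salmona} with the inequality of \citet{bobkov}. The main new point is that this obstruction, optimized over all mixtures and all permitted errors, is attained at the exponential scale. In the special case $(\kappa,K,\eps)=(0,1,0)$, our exponent is the critical depth that governs spectral gaps in simulated annealing (\citealp{hks}; see also \citealp{hajek}).

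The third line constructs Lipschitz transports. \citet{fms} map the uniform law on a sphere to any $\beta$-log-Lipschitz density with constant $\exp(C(\beta+\beta^2))$. For anisotropic Gaussian data, $\beta$ is of order $\log(1/p_t)$, so this bound exceeds every power of $1/p_t$. Their maps are invertible and their constants are dimension-free. Ours have neither property, but they give the exact power. Touring the target along one latent coordinate is an idea used by \citet{bailey} and \citet{steph}. We turn such a tour into an exact transport onto a density, without an extra latent dimension. Table~\ref{tab} summarizes the comparison.

\begin{table}[ht]
\centering\small
\caption{Bounds on the Lipschitz constant of a generator.}\label{tab}
\begin{tabular}{lll}
\toprule
\textbf{Paper} & \textbf{Lower bound} & \textbf{Upper bound}\\
\midrule
This paper & $\kappa$-concave priors, mixtures & same exponent, standard priors\\
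\citet{gd1} & none & none (angular law given)\\
\citet{salmona} & Gaussian prior & optimal on the real line\\
\citet{fms} & worst case as $d\to\infty$ & $\exp(C(\beta+\beta^2))$\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Outline:} Section~\ref{sec:setup} defines accuracy and cost. Section~\ref{sec:main} states the main theorem, and Section~\ref{sec:ext} extends it to probabilities and to normalized networks. Section~\ref{sec:ex} computes examples. All proofs are in Appendix~\ref{sec:proofs}.

\section{Problem Description and Assumptions}\label{sec:setup}

Let $d\ge2$ and $k=d-1$. The data vector $\xi$ has a density $f_\xi$ on $\mathcal E$, where $\mathcal E=\R^d$ or $\mathcal E=[0,\infty)^d$. Write $|\cdot|$ for the Euclidean norm and $\Pi z=z/|z|$. The set $\Sigma=\{\phi\in\mathcal E:|\phi|=1\}$ carries geodesic distance and surface measure.

The radius is $R=\|\xi\|$ for an arbitrary norm, and the direction is $\Phi=\Pi\xi$. Using $\xi/\|\xi\|$ instead changes densities and Lipschitz constants by bounded factors only. The joint density is
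\[
f_{R,\Phi}(r,\phi)=r^{d-1}\|\phi\|^{-d}f_\xi(r\phi/\|\phi\|).
\]
Let $p_t=P(R>t)$, and let $f^{(t)}$ be the density of $\Phi$ given $R>t$.

\begin{assumption}[\textbf{Weibull-type data}]\label{as:w}
There are $\gamma>0$ and a continuous positive function $\Lambda^\star$ on $\mathcal E\setminus\{0\}$ such that $-r^{-\gamma}\log f_\xi(rz)\to\Lambda^\star(z)$ as $r\to\infty$, uniformly on compact subsets of $\mathcal E\setminus\{0\}$.
\end{assumption}

This is Assumption 2 of \citet{gd1}, with the continuity used in their proofs made explicit. Define
\[
\Lambda(\phi)=\Lambda^\star(\phi/\|\phi\|),\qquad H=\Lambda/\min_\Sigma\Lambda,\qquad T=t^\gamma\min_\Sigma\Lambda .
\]
Thus $H$ is the directional decay rate, scaled to have minimum one.

\smallskip
\noindent\textbf{Accuracy:} With angular density $g$, the SS-GEN density on $\{r>t\}$ is
\[
f_g(r,\phi)=p_t\,g(\phi)\,\frac{r^{d-1}e^{-r^\gamma\Lambda(\phi)}}{I_t(\phi)},\qquad
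I_t(\phi)=\int_t^\infty y^{d-1}e^{-y^\gamma\Lambda(\phi)}\,dy .
\]
As in the ideal sampler, $p_t$, $\gamma$ and $\Lambda$ are known. The uniform log-relative error is
\[
\Err_t(g)=\operatorname*{ess\,sup}_{r>t,\ \phi\in\Sigma}\left|\frac{\log f_{R,\Phi}(r,\phi)}{\log f_g(r,\phi)}-1\right| .
\]
Theorem 4.1 of \citet{gd1} states that $\Err_t(f^{(t)})\to0$. For $\eps\in[0,1)$, put $H^+=H/(1-\eps)$ and $H^-=H/(1+\eps)$.

\begin{lemma}\label{lem:err}
Under Assumption~\ref{as:w}, $\log(1/p_t)\sim T$ and $f^{(t)}=e^{-T(H-1+o(1))}$. Moreover, for $\eps\in[0,1)$, we have $\limsup_t\Err_t(g_t)\le\eps$ if and only if
\begin{equation}\label{eq:band}
e^{-T(H^+-1+o(1))}\le g_t\le e^{-T(H^--1-o(1))}\quad\text{a.e.\ on }\Sigma .
\end{equation}
All $o(1)$ terms are uniform on $\Sigma$.
\end{lemma}

\noindent\textbf{Priors:} For $-\infty<\kappa\le1$, a \emph{$\kappa$-concave prior} is an absolutely continuous probability measure $\nu$ on $\R^m$ such that
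\[
\nu(sA+(1-s)A')\ge\bigl(s\nu(A)^\kappa+(1-s)\nu(A')^\kappa\bigr)^{1/\kappa}
\]
for $s\in(0,1)$ and compact sets $A,A'$ of positive measure. For $\kappa=0$ the right side is the weighted geometric mean. Such a prior is also $\kappa'$-concave for $\kappa'<\kappa$. By \citet{borell}, the following \emph{standard priors} are $\kappa$-concave with the stated index:
\begin{itemize}
\item the uniform law on the unit ball, with $\kappa=1/m$;
\item the standard Gaussian law, with $\kappa=0$;
\item the spherical Student law with $\alpha>0$ degrees of freedom, with $\kappa=-1/\alpha$.
\end{itemize}
The implementation appendix of \citet{gd1} uses the first, with $m=d-1$.

\smallskip
\noindent\textbf{Generators:} A \emph{$K$-generator} consists of probability weights $\pi_1,\dots,\pi_K$ and Lipschitz maps $G_i:\operatorname{supp}\nu\to\Sigma$. Its \emph{law} and its \emph{cost} are
\[
\mu=\sum_i\pi_i\,(G_i)_\#\nu,\qquad L=\max\{1,\Lip G_1,\dots,\Lip G_K\}.
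\]
A family of $K$-generators indexed by $t$ is \emph{$\eps$-accurate} if its laws have densities $g_t$ with $\limsup_t\Err_t(g_t)\le\eps$. The generators may depend on $f_\xi$ in any way. Lower bounds therefore apply to every training method and sample size.

\section{The Cost of Generating Weibull-Type Angular Laws}\label{sec:main}

The \emph{barrier} between two directions is
\[
B(\psi,\phi)=\inf_{\omega}\max_{s}H(\omega(s)),
\]
where $\omega$ ranges over paths in $\Sigma$ from $\psi$ to $\phi$.

An \emph{anchor} is a pair $(\psi,a)\in\Sigma\times\R$ with $a\ge\max\{1,H^-(\psi)\}$. It represents a mixture component of weight about $e^{-T(a-1)}$ centred at $\psi$. Given an anchor and a direction $\phi$, put
\begin{equation}\label{eq:bh}
b=\Bigl(\frac{B(\psi,\phi)}{1+\eps}-a\Bigr)_+,\qquad h=H^+(\phi)-a .
\end{equation}
To serve $\phi$, the component must deliver a fraction $e^{-Th}$ of its mass near $\phi$, while leaving at most a fraction $e^{-Tb}$ on the barrier. The exponent of this task will be
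\[
D(\psi,a;\phi)=\begin{cases}\max\{\kappa_+b,\ b-(1-\kappa)h\},&h\ge0,\\ \infty,&h<0.\end{cases}
\]
Finally, define
\begin{equation}\label{eq:c}
c(\kappa,K,\eps)=\inf\ \sup_{\phi\in\Sigma}\ \min_{i\le K}D(\psi_i,a_i;\phi),
\end{equation}
where the infimum is over lists of $K$ anchors, not necessarily distinct, with $\min_ia_i=1$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:w} hold. Fix $K\ge1$ and $\eps\in[0,1)$, and let $t\to\infty$.
\begin{enumerate}
\item[(i)] For any $\kappa$-concave prior, every $\eps$-accurate family of $K$-generators has cost
\[
L_t\ge p_t^{-c(\kappa,K,\eps)+o(1)} .
\]
\item[(ii)] For any standard prior with index $\kappa$ and dimension $m\ge d-1$, some $\eps$-accurate family of $K$-generators has cost $L_t=p_t^{-c(\kappa,K,\eps)+o(1)}$.
\item[(iii)] If also $\Lip(\log f^{(t)})\le e^{o(T)}$, then for $\eps=0$ the family in (ii) can be chosen with $g_t=f^{(t)}$ for all large $t$.
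\end{enumerate}
\end{theorem}

SS-GEN is intended for thresholds with $p_t=n^{-q}$, where $n$ is the sample size and $0<q<1$. At such thresholds the optimal cost is $n^{qc+o(1)}$. The next result simplifies the formula and describes when the exponent vanishes.

\begin{corollary}\label{cor:one}
Let $\psi_0$ be any minimizer of $H$. Then $c(\kappa,1,\eps)=\sup_\phi D(\psi_0,1;\phi)$. In particular,
\begin{equation}\label{eq:one}
c(\kappa,1,0)=\sup_{\phi\in\Sigma}\bigl\{B(\psi_0,\phi)-1-(1-\kappa)(H(\phi)-1)\bigr\}.
\end{equation}
Furthermore:
\begin{enumerate}
\item[(a)] $c(0,1,0)=0$ if and only if $\{H\le y\}$ is connected for every $y\ge1$.
\item[(b)] If $\kappa>0$, then $c(\kappa,K,0)\ge\kappa(\max H-1)/K$, and $c(\kappa,K,0)=0$ if and only if $H$ is constant.
\end{enumerate}
\end{corollary}

Formula \eqref{eq:one} shows what a heavier-tailed prior can do. Lowering $\kappa$ makes unlikely directions cheaper to reach. It has no effect on a barrier between two minimizers of $H$.

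The upper bounds rest on a non-asymptotic construction. It produces a density between a required level $g$ and a permitted level $2\bar g$.

\begin{proposition}\label{prop:build}
Let $\nu$ be a standard prior with index $\kappa$ and $m\ge d-1$. Let $\beta\ge2$ and $M\ge1$, and let $0<g\le\bar g$ be functions on $\Sigma$ with $\beta$-Lipschitz logarithms. For $i\le K$, let $\psi_i\in\Sigma$ and $0<A_i\le\bar g(\psi_i)$, and put
\[
\tau_i(\phi)=\min\Bigl\{A_i,\ \sup_\omega\min_s\bar g(\omega(s))\Bigr\},
\]
where $\omega$ ranges over paths from $\psi_i$ to $\phi$. Suppose that for each $\phi$ there is an index $i$ with
\begin{equation}\label{eq:hyp}
g(\phi)\le\beta A_i\quad\text{and}\quad A_i^\kappa\max\{g(\phi),\tau_i(\phi)\}^{1-\kappa}\le M\tau_i(\phi).
\end{equation}
Then there are numbers $\pi_i\ge\beta^{-C}A_i$ and maps $G_i:\operatorname{supp}\nu\to\Sigma$ with $\Lip G_i\le\beta^CM$ such that $\sum_i\pi_i(G_i)_\#\nu$ has a density between $g$ and $2\bar g$. If $\bar g=g$, this density equals $g$. The constant $C$ depends only on $d$, $\nu$ and $K$.
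\end{proposition}

The proposition also shows the contrast with heavy tails. Suppose $\log f^{(t)}$ is $\beta$-Lipschitz uniformly in $t$, as it is for multivariate Student data. Take $K=1$, $g=\bar g=f^{(t)}$, $A_1=g(\psi_1)=\max g$ and $M=e^{4\beta}$. This gives exact angular generators of bounded cost.

\section{Rare-Event Probabilities and Normalized Networks}\label{sec:ext}

A user may need only probabilities, and a trained generator may have no density. This does not lower the exponent. Let $P_{\rm gen}$ denote the SS-GEN law with the generator's angular law in place of $g(\phi)\,d\phi$.

\begin{corollary}\label{cor:prob}
Let Assumption~\ref{as:w} hold, let the prior be $\kappa$-concave, and fix $x\ge1$. Suppose a family of $K$-generators satisfies
\[
\frac{\log P_{\rm gen}(R>xt,\ \Phi\in U)}{\log P(R>xt,\ \Phi\in U)}\to1
\]
for every open ball $U$ of $\Sigma$. Then $L_t\ge p_t^{-c(\kappa,K,0)+o(1)}$.
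\end{corollary}

When $p_t=n^{-q}$, these events have probabilities polynomial in $1/n$, which is the range that motivates SS-GEN. The corollary makes no claim about levels $u$ with $t=o(u)$.

A network usually reaches the sphere through a final normalization, so that $G=\Pi\circ N$. Theorem~\ref{thm:main} applies to this composition and hence bounds $\max\{1,\Lip(N)/\inf|N|\}$ from below. It cannot bound $\Lip N$ alone, since rescaling $N$ leaves $G$ unchanged. One might hope to cross a barrier cheaply by passing close to the origin. The next result shows that, for $\kappa\le0$, this gains nothing once slope is measured against the noise level of the output.

\begin{theorem}\label{thm:noise}
Let Assumption~\ref{as:w} hold with $\mathcal E=\R^d$, and let $\kappa\le0$. Replace the $i$th component by the law of $\Pi(N_i(Z)+\sigma_iZ')$. Here $N_i:\operatorname{supp}\nu\to\R^d$ is Lipschitz, $\sigma_i>0$, $Z\sim\nu$, and $Z'$ is an independent standard Gaussian vector. Define the cost as $\max\{1,\max_i\Lip(N_i)/\sigma_i\}$. Then parts (i) and (ii) of Theorem~\ref{thm:main} hold with the same exponent.
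\end{theorem}

For priors with $\kappa>0$, this gives the lower bound with exponent $c(0,K,\eps)$.

\section{Examples}\label{sec:ex}

For $J\ge2$, call $H$ a \emph{$J$-well profile} if it has the following properties:
\begin{itemize}
\item it has exactly $J$ global minimizers;
\item every direction is joined to one of them by a path along which $H$ does not increase;
\item the barrier between any two of them has a common value $\Hs$.
\end{itemize}

\begin{proposition}\label{prop:wells}
For a $J$-well profile,
\[
c(\kappa,1,\eps)=\max\Bigl\{0,\ \ \kappa_+\Bigl(\frac{\max H}{1+\eps}-1\Bigr),\ \ \frac{\Hs}{1+\eps}-1-\frac{(1-\kappa)\eps}{1-\eps}\Bigr\}.
\]
Moreover, $c(0,K,\eps)=\bigl(\frac{\Hs}{1+\eps}-\frac1{1-\eps}\bigr)_+$ for $K<J$, and $c(0,K,\eps)=0$ for $K\ge J$.
\end{proposition}

\noindent\textbf{Example 1: Gaussian data.} Let $\xi$ be centred Gaussian with covariance eigenvalues $s_1>s_2\ge\dots\ge s_d>0$, and use the Euclidean norm. In an eigenbasis, $H(\phi)=\sum_j(s_1/s_j)\phi_j^2$. This function does not increase along a meridian toward the nearer of $\pm e_1$. Every path from $e_1$ to $-e_1$ meets $\{\phi_1=0\}$, where $H\ge s_1/s_2$, and the half circle through $e_2$ attains this value. Hence $H$ is a $2$-well profile with $\Hs=s_1/s_2$, and
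\[
c(\kappa,1,0)=\max\{s_1/s_2-1,\ \kappa(s_1/s_d-1)\}.
\]
Setting $c(0,1,\eps)=0$ gives the smallest error of one generator with a Gaussian prior ($m\ge d-1$) and cost $p_t^{-o(1)}$. It equals
\[
\frac{s_1-s_2}{s_1+s_2}.
\]

For ten unit-variance factors with common correlation $1/2$, we have $s_1/s_2=s_1/s_d=11$. Vanishing error with one generator then costs $p_t^{-10+o(1)}$ for every standard prior with $m\ge9$, and the error above is $5/6$. Yet $\xi$ itself is a linear image of a Gaussian prior. Here the difficulty is created by the reduction to angular exceedances. Two generators with a Gaussian prior bring the exponent to zero. By Corollary~\ref{cor:one}(b), no fixed number of uniform-ball generators does so.

\smallskip
\noindent\textbf{Example 2: No norm removes the barrier.} Let $f_\xi(z)\propto\exp(-\sum_j|z_j|^\gamma)$ on $\R^d$, with $0<\gamma<1$. We claim that
\begin{equation}\label{eq:norm}
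\min_{\text{norms}}c(\kappa,1,0)=\max\{2^{1-\gamma}-1,\ \kappa(d^{1-\gamma}-1)\}.
\end{equation}
Rescale and relabel so that $\|e_1\|=\max_j\|e_j\|=1$. Then $\|z\|\le|z|_1$. With $y_j=|\phi_j|/|\phi|_1$, we get $\Lambda(\phi)\ge\sum_jy_j^\gamma\ge1$ and $\Lambda(\pm e_1)=1$, so $H=\Lambda$. A path from $e_1$ to $-e_1$ meets $\{y_1=1/2\}$, where $H\ge2^{1-\gamma}$. On the diagonal, $H\ge d^{1-\gamma}$. Formula \eqref{eq:one} now gives the lower bound in \eqref{eq:norm}.

For the $\ell_1$ norm, $H=\sum_jy_j^\gamma$. Move $y$ linearly toward the vertex of its largest coordinate. Along this segment $H$ is concave, with initial derivative $\gamma(y_{\max}^{\gamma-1}-\sum_jy_j^\gamma)\le0$. The vertices are joined by edges on which $H\le2^{1-\gamma}$. So $H$ is a $2d$-well profile with $\Hs=2^{1-\gamma}$ and $\max H=d^{1-\gamma}$, which proves \eqref{eq:norm}. With this norm and a Gaussian prior, $2d-1$ generators have the same exponent as one.

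\section{Conclusion}

For Weibull-type data and standard priors, the cost of the angular generator in SS-GEN is a power of the exceedance probability, and Theorem~\ref{thm:main} identifies the power. The formula also suggests a remedy. If $\Lambda^\star$ is available beforehand, one can threshold on $\Lambda^\star(\xi)^{1/\gamma}$, which need not be a norm. Then $H\equiv1$, and even the uniform angular law satisfies \eqref{eq:band}. This supports the direction-dependent thresholds of \citet{wc}.

Our constructions are general Lipschitz maps. We have not shown that training finds them or that invertible generators attain the same exponent. The subexponential factors in $T$ also remain open.

\appendix
\section{Proofs}\label{sec:proofs}

\noindent\textbf{Proof of Lemma~\ref{lem:err}:} Put $x=(r/t)^\gamma$. All $o(1)$ terms in this proof are uniform in $r>t$ and $\phi$. Assumption~\ref{as:w} gives $-\log f_{R,\Phi}=TxH(1+o(1))$. Uniformly for $a$ in compact subsets of $(0,\infty)$,
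\[
\log\int_t^\infty y^{d-1}e^{-ay^\gamma}dy=-at^\gamma+O(\log t).
\]
Hence $I_t$ and $p_tf^{(t)}$ both equal $e^{-T(H+o(1))}$. Since $H$ is continuous with minimum one, integration over $\Sigma$ gives $p_t=e^{-T(1+o(1))}$. This proves the first two claims.

Let $W=1-T^{-1}\log g_t$. Then $-\log f_{g_t}=T[W+(x-1)H+x\,o(1)]$, so
\[
\frac{\log f_{g_t}}{\log f_{R,\Phi}}=(1+o(1))\Bigl[1+\frac{W/H-1}{x}+o(1)\Bigr].
\]
The inequality $|1/y-1|\le\eps$ means $1/(1+\eps)\le y\le1/(1-\eps)$. As $x$ ranges over $(1,\infty)$, the quantity $1+(W/H-1)/x$ covers the interval between $W/H$ and $1$. The error condition is therefore equivalent to $H^--o(1)\le W\le H^++o(1)$ a.e., which is \eqref{eq:band}.\qed

\subsection{The lower bound}

We use the following theorem of \citet{bobkov}. For a $\kappa$-concave prior $\nu$, there is $c_\nu>0$ such that every Borel set $A$ satisfies
\begin{equation}\label{eq:iso}
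\liminf_{\eta\downarrow0}\frac{\nu(A^\eta)-\nu(A)}{\eta}\ge c_\nu\min\{\nu(A),1-\nu(A)\}^{1-\kappa}
\end{equation}
whenever $0<\nu(A)<1$. Here $A^\eta$ is the Euclidean $\eta$-neighbourhood of $A$.

\begin{lemma}\label{lem:sep}
Let $\zeta:\operatorname{supp}\nu\to\R$ be Lipschitz. Suppose $v=\min\{\nu(\zeta\le0),\nu(\zeta\ge1)\}>0$, and let $w=\nu(0<\zeta<1)$. Then $\Lip(\zeta)\,w\ge c_\nu v^{1-\kappa}$. If $\kappa>0$, then also $\Lip(\zeta)\,w^\kappa\ge\kappa c_\nu/2$.
\end{lemma}

\noindent\textbf{Proof:} Let $F(s)=\nu(\zeta\le s)$. On $(0,1)$ this function takes values in $[v,1-v]$ and increases by $w$ in total. Within the support, $\{\zeta\le s\}^\eta\subset\{\zeta\le s+\eta\Lip\zeta\}$. So \eqref{eq:iso} gives
\[
\Lip(\zeta)\,F'\ge c_\nu\min\{F,1-F\}^{1-\kappa}\quad\text{a.e.\ on }(0,1).
\]
Since $\int_0^1F'\le w$, the first claim follows.

For $\kappa>0$, let $V(x)=\int_0^x\min\{y,1-y\}^{\kappa-1}dy$. The nondecreasing function $V\circ F$ has derivative at least $c_\nu/\Lip\zeta$ a.e.\ on $(0,1)$. The increase of $V$ over any interval of length $w$ is at most $2w^\kappa/\kappa$. This gives the second claim.\qed

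\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:main}(i):} Write $\mu_t=\sum_i\pi_{i,t}\mu_{i,t}$ for the law. We use only the following consequences of \eqref{eq:band}. For every $\phi$, every fixed neighbourhood $U$ of $\phi$, and every fixed nonempty Borel set $\Gamma$,
\begin{equation}\label{eq:ldp}
\mu_t(U)\ge e^{-T(H^+(\phi)-1+o(1))},\qquad \mu_t(\Gamma)\le e^{-T(\inf_\Gamma H^--1-o(1))}.
\end{equation}
Take any sequence $t\to\infty$ along which $T^{-1}\log L_t\to\ell\in[0,\infty)$. By Lemma~\ref{lem:err}, it suffices to show that $\ell\ge c(\kappa,K,\eps)$.

\smallskip
\noindent\textbf{Finding the anchors.} Pass to a subsequence along which $1-T^{-1}\log\pi_{i,t}\to a_i\in[1,\infty]$ and $\mu_{i,t}$ converges weakly, for each $i$. Then $\min_ia_i=1$. Choose $\psi_i$ in the support of the $i$th weak limit. Every neighbourhood $U$ of $\psi_i$ has $\liminf\mu_{i,t}(U)>0$. The second bound in \eqref{eq:ldp} then gives $a_i\ge H^-(\psi_i)$. So the pairs $(\psi_i,a_i)$ with $a_i<\infty$ are anchors. Repeating one if necessary, they form a list allowed in \eqref{eq:c}.

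Fix $\phi$. By the first bound in \eqref{eq:ldp}, each ball $U$ centred at $\phi$ has an index $i$ with
\[
\limsup T^{-1}\log\bigl(\pi_{i,t}\mu_{i,t}(U)\bigr)\ge1-H^+(\phi).
\]
The balls are nested and there are finitely many indices, so one $i$ works for all $U$. For this index $a_i\le H^+(\phi)$. With $b,h$ defined by \eqref{eq:bh} for $(\psi_i,a_i)$, we have $h\ge0$ and $\limsup T^{-1}\log\mu_{i,t}(U)\ge-h$. It remains to show that $D(\psi_i,a_i;\phi)\le\ell$. If $b=0$, then $D=0$, so assume $b>0$.

\smallskip
\noindent\textbf{Separating $\psi_i$ from $\phi$.} Fix $\eta\in(0,b)$, and choose a level $H_0$ with
\[
(1+\eps)(a_i+b-\eta)<H_0<B(\psi_i,\phi).
\]
Then $H(\psi_i)<H_0$. Let $O$ be the component of $\{H<H_0\}$ containing $\psi_i$. It is relatively open and path-connected, and $H=H_0$ on its relative boundary. Also $B(\psi_i,\cdot)\le H_0$ on $\overline O$, so $\phi\notin\overline O$. For $\delta>0$, set
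\[
S_0=\overline O,\qquad \Gamma=\{0<\dist(\cdot,O)<\delta\},\qquad S_1=\{\dist(\cdot,O)\ge\delta\}.
\]
Every point of $\Gamma$ is within $\delta$ of the relative boundary of $O$. For small $\delta$, therefore, $H^-\ge a_i+b-\eta$ on $\Gamma$, and $S_1$ is a neighbourhood of $\phi$. Along a further subsequence,
\begin{equation}\label{eq:three}
\liminf\mu_{i,t}(S_0)>0,\qquad \mu_{i,t}(S_1)\ge e^{-T(h+o(1))},\qquad \mu_{i,t}(\Gamma)\le e^{-T(b-\eta-o(1))}.
\end{equation}
The last bound uses $\mu_{i,t}\le\mu_t/\pi_{i,t}$.

Apply Lemma~\ref{lem:sep} to $\zeta=\dist(G_{i,t}(\cdot),O)/\delta$, which has Lipschitz constant at most $L_t/\delta$. This gives $\ell\ge b-\eta-(1-\kappa)h$. If $\kappa>0$, it also gives $\ell\ge\kappa(b-\eta)$. Letting $\eta\downarrow0$ and using $\ell\ge0$, we obtain $\ell\ge D(\psi_i,a_i;\phi)$.\qed

\subsection{The construction}

We need two auxiliary maps. The first is a Lipschitz version of the coordinatewise rearrangement used by \citet{moser}. Write points of $[0,1]^k$ as $(s,y)$, with $y\in[0,1]^{k-1}$. For $k=1$ the variable $y$ is absent.

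\begin{lemma}\label{lem:cube}
Let $w$ be a $C_0$-Lipschitz probability density on $[0,1]^k$ with $1/C_0\le w\le C_0$. There is a self-map of the cube that pushes the uniform law to $w$ and is the identity on the faces $s=0$ and $s=1$. Its Lipschitz constant is bounded in terms of $C_0$ and $k$.
\end{lemma}

\noindent\textbf{Proof:} Let $\bar w(y)=\int_0^1w(s,y)\,ds$ and $\eta=1/(2C_0)$. Take a piecewise linear $\chi:[0,1]\to[0,1]$ that vanishes at both ends and has integral $1-\eta$. Put
\[
w_1(s,y)=1-\chi(s)+\chi(s)\frac{\bar w(y)-\eta}{1-\eta}.
\]
This function is Lipschitz and at least $\eta$. Each $w_1(s,\cdot)$ is a probability density, and $\int_0^1w_1(s,y)\,ds=\bar w(y)$.

First keep $s$ fixed, and send uniform $y$ to $w_1(s,\cdot)$ by successive conditional quantile transforms (the Knothe--Rosenblatt map). This is the identity for $s\in\{0,1\}$. Then keep $y$ fixed, and send $w_1(\cdot,y)/\bar w(y)$ to $w(\cdot,y)/\bar w(y)$ by the increasing map. This fixes $s=0$ and $s=1$. Every conditional distribution function used here is jointly Lipschitz, with derivative in its own variable bounded below. Its inverse is therefore jointly Lipschitz as well.\qed

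\begin{lemma}\label{lem:Y}
For $m\ge k$ there is a Lipschitz map $Y:S^{m-1}\to[0,1]^{k-1}$ that pushes the uniform law to the uniform law.
\end{lemma}

\noindent\textbf{Proof:} We may assume $k\ge2$. For $\vartheta\in[0,\pi/2]$ and $\omega\in S^{m-2}$, send $(\omega\sin\vartheta,\pm\cos\vartheta)$ to $\varrho(\vartheta)\omega$, where
\[
\varrho(\vartheta)^{m-1}=\int_0^\vartheta\sin^{m-2}\Big/\int_0^{\pi/2}\sin^{m-2}.
\]
This map is Lipschitz and yields the uniform law on the unit ball of $\R^{m-1}$. By \citet{ghkr}, there is a volume-preserving bi-Lipschitz map from a Euclidean ball onto a cube. Apply it, rescale the cube, and keep $k-1$ coordinates.\qed

\medskip
\noindent\textbf{Proof of Proposition~\ref{prop:build}:} We cut $\Sigma$ into small simplices and visit them in decreasing order of required mass. The latent radius measures progress along this tour, and the latent direction fills out each simplex. Constants $C$ depend only on $d,\nu,K$. We write $x\preceq y$ for $x\le\beta^Cy$.

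\smallskip
\noindent\textbf{Step 1: Cells.} Let $\mathcal P=\{z\in\mathcal E:|z|_\infty=1\}$. The map $\Pi:\mathcal P\to\Sigma$ is bi-Lipschitz with Jacobian $|z|^{-d}$. It therefore suffices to construct maps into $\mathcal P$ for the densities $g_0(z)=g(\Pi z)|z|^{-d}$ and $\bar g_0(z)=\bar g(\Pi z)|z|^{-d}$.

Cut $\mathcal P$ into grid cubes of side $1/\lceil\beta\rceil$ and take the barycentric subdivision. Call the resulting $k$-simplices \emph{cells}. They are congruent, have diameter at most $C/\beta$, and number at most $C\beta^k$. On each cell, $g_0$ and $\bar g_0$ have $C\beta$-Lipschitz logarithms, so they vary by at most a factor $C$.

A \emph{gallery} is a sequence of cells in which consecutive cells share a facet. Since $\mathcal P$ is a triangulated manifold, possibly with boundary, any two cells containing a given point are joined by a gallery of cells containing that point. Hence any two cells meeting a path are joined by a gallery of cells meeting that path. After loops are removed, this gallery has length at most $C\beta^k$.

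\smallskip
\noindent\textbf{Step 2: Blocks.} For $x\in[0,1]^j$, let $\Delta_0(x),\dots,\Delta_j(x)$ be the lengths, from left to right, of the intervals into which the coordinates of $x$ cut $[0,1]$. These spacings are Lipschitz in $x$. If $x$ is uniform, they are uniform on the standard simplex.

A \emph{block} is a cell with an ordering $(v_0,\dots,v_k)$ of its vertices. Its map is
\[
F(s,y)=\sum_{l=0}^k\Delta_l(1-s,y)\,v_l,\qquad (s,y)\in[0,1]^k .
\]
This map is $(C/\beta)$-Lipschitz and pushes the uniform law to the uniform law on the cell. On the two end faces,
\begin{equation}\label{eq:ends}
F(0,y)=\sum_{l=0}^{k-1}\Delta_l(y)\,v_l,\qquad F(1,y)=\sum_{l=0}^{k-1}\Delta_l(y)\,v_{l+1}.
\end{equation}
So the final face map of $(v_0,\dots,v_k)$ equals the initial face map of any block $(v_1,\dots,v_k,v')$. We call a sequence of blocks linked in this way a \emph{chain}.

The choice $v'=v_0$ repeats the cell and rotates its ordering. The other choice of $v'$, when available, crosses the facet opposite $v_0$. After at most $k$ repetitions, any chosen vertex comes first. Every gallery can therefore be followed by a chain, from any initial ordering, with at most $k+1$ blocks per step.

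Now let a probability density on the cell have a $C\beta$-Lipschitz logarithm. Express it relative to the uniform law on the cell and compose it with $F$. The result satisfies the hypotheses of Lemma~\ref{lem:cube} with $C_0\le C$. Precomposing $F$ with the map from that lemma gives a $C$-Lipschitz map that generates the density and still satisfies \eqref{eq:ends}.

\smallskip
\noindent\textbf{Step 3: Tours and masses.} For every cell $Q$, choose $\phi_Q\in\Pi Q$, and assign $Q$ to one index $i$ for which \eqref{eq:hyp} holds at $\phi_Q$. Fix $i$ and write $A=A_i$. To each cell assigned to $i$, attach the numbers
\[
\tau=\tau_i(\phi_Q),\qquad \rho=\max\bigl\{\min(g(\phi_Q),A),\ \tau\bigr\}.
\]
List these cells as $Q_1,\dots,Q_n$ in decreasing order of $\rho$, allowing $n=0$, and denote their numbers by $\tau^j,\rho^j$. Let $Q_0$ be a cell with $\psi_i\in\Pi Q_0$, and put $\tau^0=\rho^0=A$. Since $\kappa\le1$, condition \eqref{eq:hyp} gives, for $0\le j\le n$,
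\begin{equation}\label{eq:order}
A=\rho^0\ge\dots\ge\rho^n,\qquad \tau^j\le\rho^j,\qquad A^\kappa(\rho^j)^{1-\kappa}\le M\tau^j .
\end{equation}

Build one chain in stages $j=0,\dots,n$. Stage $0$ stays in $Q_0$. Stage $j\ge1$ goes from $Q_0$ to $Q_j$ and back. By Step 1 and the definition of $\tau_i$, it can use only cells on which $\bar g_0\ge\tau^j/C$. For $j\ge1$, call the first block of stage $j$ that lies in $Q_j$ the \emph{main block} of $Q_j$. Append one repetition to each stage. Then each stage has at least two blocks, and neither the first nor the last block of the chain is main. Over all $K$ chains, each cell has exactly one main block, and the number of blocks is $\preceq1$.

Give every block of stage $j$ a mass $\theta\tau^j$, spread uniformly over its cell. Let $q_Q$ be the constant density that these masses place on $Q$, summed over all chains. Choose $\theta=\beta^{-C}$ so small that $q_Q\le\frac12\min_Q\bar g_0$ for every $Q$. Then give the main block of $Q$ the additional density
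\[
g_0-\min\bigl\{q_Q,\ \tfrac12\min_Qg_0\bigr\}.
\]
The total density on $Q$ is now $g_0+(q_Q-\frac12\min_Qg_0)_+$. It lies between $g_0$ and $2\bar g_0$, and it equals $g_0$ if $\bar g=g$.

The additional density is at least $g_0/2$ and differs from $g_0$ by a constant. So every block density has a $C\beta$-Lipschitz logarithm, and Step 2 applies to it. Each block of stage $j$ has mass at least $\theta\tau^j$. Its mass is also $\preceq\rho^j$, by the first inequality in \eqref{eq:hyp}. Hence the total mass $\pi_i$ of the chain satisfies $A\preceq\pi_i\preceq A$, and stages $j,\dots,n$ together have mass $\preceq\rho^j$.

\smallskip
\noindent\textbf{Step 4: Placing the chain in latent space.} Lay the blocks along $[0,1]$, starting at $u=1$ and ending at $u=0$. Give each an interval whose length is its share of the mass $\pi_i$. Rescale the variable $s$ of each block to its interval. By \eqref{eq:ends}, the block maps join into a continuous map $\Psi:[0,1]\times[0,1]^{k-1}\to\mathcal P$. It pushes the uniform law to the normalized measure of the chain, and it is $C$-Lipschitz in $y$. On stage $j$,
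\begin{equation}\label{eq:stage}
u\preceq\rho^j/A,\qquad \text{and the Lipschitz constant of $\Psi$ in $u$ is }\preceq A/\tau^j .
\end{equation}

Let $Z\sim\nu$. Put $u(z)=|z|^m$ for the ball prior, and $u(z)=P(|Z|>|z|)$ for the other two. Since $\nu$ is spherically symmetric, $(u(Z),Y(Z/|Z|))$ is uniform on $[0,1]^k$, with $Y$ from Lemma~\ref{lem:Y}. So
\[
G(z)=\Psi\bigl(u(z),Y(z/|z|)\bigr)
\]
has the required law.

For the ball prior, $|\nabla u|=mu^{1-1/m}$. For the Student prior, $u\asymp(1+|z|)^{-\alpha}$ and $|\nabla u|\le Cu^{1+1/\alpha}$. For the Gaussian prior, $|\nabla u|\le Cu\sqrt{\log(e/u)}$. This last bound increases with $u$. Also $\rho^j/A\ge\tau^j/A\ge e^{-4\beta}$, because $\Sigma$ has diameter less than $4$. So the logarithm contributes at most a factor $C\sqrt\beta$. In all three cases, $|\nabla u|\preceq(\rho^j/A)^{1-\kappa}$ on stage $j$. By \eqref{eq:order} and \eqref{eq:stage}, the local Lipschitz constant of $G$ at a point $z\ne0$ of stage $j$ is
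\begin{equation}\label{eq:local}
\preceq\Bigl(\frac{\rho^j}{A}\Bigr)^{1-\kappa}\frac{A}{\tau^j}+\frac1{|z|}\le M+\frac1{|z|}.
\end{equation}

\smallskip
\noindent\textbf{Step 5: The centre.} It remains to remove the singularity at $z=0$. One block occupies a ball $\{|z|\le r_0\}$. It is the last block for the ball prior and the first block otherwise. It is not main, so its measure is uniform on its cell. It carries at most half of the chain's mass, because its stage contains another block at least as heavy. Hence $r_0\le C$, and the density of $\nu$ lies between $1/C$ and $C$ on this ball.

We claim that $1/r_0\preceq M$. For the Gaussian and Student priors, the ball has $\nu$-measure $\theta A/\pi_i$, so $1/r_0\preceq1$. For the ball prior, $r_0^m=\theta\tau^n/\pi_i$, so $1/r_0\preceq(A/\tau^n)^\kappa$. By \eqref{eq:order}, $A^\kappa(\tau^n)^{1-\kappa}\le M\tau^n$, which says $(A/\tau^n)^\kappa\le M$. This proves the claim.

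On $|z|=r_0$, equation \eqref{eq:ends} shows that $G(z)=E(z/|z|)$. Here $E$ is $C$-Lipschitz and pushes the uniform law on $S^{m-1}$ to the uniform law on a facet of the cell. Let $v$ be the vertex opposite that facet. For $|z|\le r_0$, redefine
\[
G(z)=v+\chi(|z|)\bigl(E(z/|z|)-v\bigr),\qquad
\chi(r)=\Bigl(\frac{P(|Z|\le r)}{P(|Z|\le r_0)}\Bigr)^{1/k},
\]
with $G(0)=v$. Given $|Z|\le r_0$, the variable $\chi(|Z|)^k$ is uniform and independent of $Z/|Z|$. The new map therefore still generates the uniform law on the cell, and it agrees with the old one on $|z|=r_0$.

Since $m\ge k$, we have $\chi(r)\le C(r/r_0)^{m/k}\le Cr/r_0$ and $\chi'(r)\le C\chi(r)/r\le C/r_0$. So $G$ is $(C/r_0)$-Lipschitz on the ball. Together with \eqref{eq:local}, this bounds the local Lipschitz constant by $\beta^CM$ everywhere. The support of $\nu$ is convex, so the bound is global. Taking $G_i=\Pi\circ G$ completes the proof.\qed

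\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:main}(ii) and (iii):} Write $c=c(\kappa,K,\eps)$. Fix $\eta>0$ and a list of anchors whose value in \eqref{eq:c} is at most $c+\eta$. Let $H_t(\phi)=\min_\psi\{H(\psi)+T\dist(\phi,\psi)\}$. This function is $T$-Lipschitz, satisfies $1\le H_t\le H$, and converges uniformly to $H$. For (ii), take
\[
g=\exp\Bigl[-T\Bigl(\frac{H_t}{1-\eps}-1\Bigr)\Bigr],\qquad
\bar g=\exp\Bigl[-T\Bigl(\frac{H_t}{1+\eps}-1\Bigr)_+\Bigr],\qquad A_i=e^{-T(a_i-1)}.
\]
Then $g\le\bar g\le1$, and $A_i\le\bar g(\psi_i)$ by the definition of an anchor.

Given $\phi$, choose $i$ with $D(\psi_i,a_i;\phi)\le c+\eta$, so that $h\ge0$ in \eqref{eq:bh}. Uniformly in $\phi$, we have $g(\phi)=A_ie^{-T(h+o(1))}$ and $\tau_i(\phi)=A_ie^{-T(b+o(1))}$. Therefore
\[
\frac1T\log\frac{A_i^\kappa\max\{g(\phi),\tau_i(\phi)\}^{1-\kappa}}{\tau_i(\phi)}
=b-(1-\kappa)\min\{h,b\}+o(1)\le c+\eta+o(1).
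\]
So Proposition~\ref{prop:build} applies with some $\beta=e^{o(T)}$ and $M=e^{T(c+\eta+o(1))}$.

The resulting measure has bounded total mass, since $\bar g\le1$. Its mass is at least $\beta^{-C}$, since some $A_i$ equals one. After normalization, its density therefore satisfies \eqref{eq:band}, and its cost is at most $e^{T(c+\eta+o(1))}$. Let $\eta=\eta(t)$ decrease to zero slowly enough that all $o(1)$ terms still vanish. Lemma~\ref{lem:err} and part (i) then give (ii).

For (iii), take $g=\bar g=f^{(t)}$ and $A_i=\min\{e^{-T(a_i-1)},f^{(t)}(\psi_i)\}$. Since $a_i\ge H(\psi_i)$, Lemma~\ref{lem:err} gives $A_i=e^{-T(a_i-1+o(1))}$, and the estimates above hold with $\eps=0$. The extra hypothesis allows $\beta=e^{o(T)}$. The proposition now returns the density $f^{(t)}$ exactly.\qed

\subsection{The remaining results}\mbox{}

\noindent\textbf{Proof of Corollary~\ref{cor:one}:} For $K=1$ the anchor has the form $(\psi,1)$. Concatenating paths gives $B(\psi_0,\phi)\le\max\{B(\psi,\phi),B(\psi,\psi_0)\}$. Also $H(\psi_0)\le H(\phi)$. Since $D$ is nondecreasing in $b$ and nonincreasing in $h$,
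\[
D(\psi_0,1;\phi)\le\max\{D(\psi,1;\phi),\ D(\psi,1;\psi_0)\}.
\]
So $\psi_0$ is an optimal choice. For $\eps=0$ we have $b\ge h$, and hence $b-(1-\kappa)h\ge\kappa b$. The expression $b-(1-\kappa)h$ vanishes at $\phi=\psi_0$. These two facts give \eqref{eq:one}.

By \eqref{eq:one}, $c(0,1,0)=0$ means $B(\psi_0,\cdot)=H$. Suppose all the sets $\{H\le y\}$ are connected. Then $\psi_0$ and $\phi$ lie in one component of the open set $\{H<H(\phi)+\eta\}$ for every $\eta>0$, so $B(\psi_0,\phi)=H(\phi)$. Conversely, if $B(\psi_0,\cdot)=H$, then each set $\{H<y+\eta\}$ is connected. The set $\{H\le y\}$ is the decreasing intersection of their compact connected closures, so it is connected. This proves (a).

For (b), suppose $D(\psi_i,a_i;\phi)\le\ell$ with $\eps=0$. Then $a_i\le H(\phi)\le a_i+\ell/\kappa$. If a list of anchors has value $\ell$, then $K$ such intervals cover the range $[1,\max H]$ of $H$. This gives the inequality. If $H$ is constant, \eqref{eq:one} shows that the exponent is zero.\qed

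\medskip
\noindent\textbf{Proof of Corollary~\ref{cor:prob}:} Put $y=x^\gamma$. By the proof of Lemma~\ref{lem:err},
\[
P(R>xt,\Phi\in U)=e^{-T(y\inf_UH+o(1))},\qquad
P_{\rm gen}(R>xt,\Phi\in U)=\int_Ue^{-T(1+(y-1)H+o(1))}d\mu_t .
\]
For $\phi\in U$, the hypothesis therefore gives
\[
\bigl|T^{-1}\log\mu_t(U)+H(\phi)-1\bigr|\le2y\,(\sup_UH-\inf_UH)+o(1).
\]
Shrinking $U$ gives the first bound in \eqref{eq:ldp} with $\eps=0$. Covering $\Gamma$ by finitely many small balls centred in $\Gamma$ gives the second. The proof of Theorem~\ref{thm:main}(i) used accuracy only through \eqref{eq:ldp}.\qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:noise}:}

\noindent\textbf{Lower bound.} The proof of Theorem~\ref{thm:main}(i) is unchanged up to \eqref{eq:three}. We may assume $D>0$. Since $\kappa\le0$, this implies $b>h$. Take $\eta<b-h$ and drop the indices $i,t$. Then $\mu(\Gamma)=o(\min\{\mu(S_0),\mu(S_1)\})$.

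Let $P_x$ be the law of $\Pi(x+\sigma Z')$. Its density at $\phi$ is proportional to $\int_0^\infty r^{d-1}e^{-|r\phi-x|^2/(2\sigma^2)}dr$. It is thus a nonincreasing function of the distance from the pole $\Pi x$, where any pole may be used if $x=0$.

The sets $S_0$ and $S_1$ are at least $\delta$ apart. One of them, say $S$, is therefore at distance at least $\delta/2$ from the pole. Suppose a meridian first meets $S$ at distance $\vartheta$ from the pole. Its arc $(\vartheta-\delta/2,\vartheta)$ lies in $\Gamma$, and the density there is at least the density at any later point. The polar weight $\sin^{k-1}$ has integral bounded below on every interval of length $\delta/2$. Integrating over meridians gives $P_x(S)\le C_\delta P_x(\Gamma)$, with $C_\delta$ independent of $x$ and $\sigma$.

Put $\zeta(z)=P_{N(z)}(S_1)$. The total variation distance between the laws of $x+\sigma Z'$ and $x'+\sigma Z'$ is at most $|x-x'|/\sigma$. Hence $\Lip\zeta\le\Lip(N)/\sigma$. By the previous paragraph,
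\[
\int\min\{\zeta,1-\zeta\}\,d\nu\le w_0:=(C_\delta+1)\mu(\Gamma).
\]
Also $\int\zeta\,d\nu=\mu(S_1)$ and $\int(1-\zeta)\,d\nu\ge\mu(S_0)$. It follows that
\[
\nu(\tfrac13<\zeta<\tfrac23)\le3w_0,\qquad
\nu(\zeta\ge\tfrac23)\ge\mu(S_1)-2w_0,\qquad
\nu(\zeta\le\tfrac13)\ge\mu(S_0)-2w_0 .
\]
Lemma~\ref{lem:sep}, applied to $3\zeta-1$, gives $\ell\ge b-\eta-(1-\kappa)h$. Now let $\eta\downarrow0$.

\smallskip
\noindent\textbf{Upper bound.} Take $N_i=G_i$ from Theorem~\ref{thm:main}(ii), and $\sigma_i=1/T$. This multiplies the cost by at most $T$. The new density is $g_t$ smoothed by a kernel that depends only on the distance between its two arguments. The kernel thus integrates to one in either argument. For large $T$, it puts mass at most $e^{-T^{3/2}/C}$ on distances greater than $T^{-1/4}$. Since $H$ is uniformly continuous and $g_t\le e^{O(T)}$, both bounds in \eqref{eq:band} persist.\qed

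\medskip
\noindent\textbf{Proof of Proposition~\ref{prop:wells}:} Use Corollary~\ref{cor:one} with the anchor $(\psi_0,1)$. For every $\phi$,
\[
H(\phi)\le B(\psi_0,\phi)\le\max\{H(\phi),\Hs\}.
\]
The term $\kappa_+b$ is therefore largest at a maximizer of $H$. If $B(\psi_0,\phi)=H(\phi)$, then $b\le h$, so $b-(1-\kappa)h\le\kappa_+b$. Otherwise $B(\psi_0,\phi)\le\Hs$ and $h\ge\eps/(1-\eps)$. Both become equalities at any other minimizer. This proves the first formula.

Now let $\kappa=0$. If $K\ge J$, put an anchor with $a=1$ at each minimizer. Every $\phi$ then has an anchor with $b\le h$, so the exponent is zero. If $K<J$, then in any list one anchor $(\psi,a)$ attains the minimum in \eqref{eq:c} for two different minimizers. The barrier from $\psi$ to one of them is at least $\Hs$. At that minimizer,
\[
D\ge b-h\ge\frac{\Hs}{1+\eps}-\frac1{1-\eps}.
\]
Since also $D\ge0$, this matches the value already attained with $K=1$.\qed

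\end{document}
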